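# Which functions are orders of convergence of the synchronal and cyclic algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronal and cyclic algorithms of Tian and Di solve a variational inequality over the common fixed points of $N\ge2$ strict pseudo-contractions. On a fixed problem, each choice $\theta$ of algorithm and parameters has an order of convergence $\rho(\theta)\in[0,1]$. We determine all functions $\rho$ that arise. We assume steps $1/(n+1)$, a strong monotonicity constant above $1/2$, and constant relaxations above the pseudo-contraction constant, the synchronal relaxation being fixed. A function arises if and only if its strict superlevel sets are $F_\sigma$, $\rho(\theta')\ge\rho(\theta)/(4-2\rho(\theta))$ for all $\theta,\theta'$, and $\rho(\theta')\ge\rho(\theta)/2$ when $\theta,\theta'$ have the same effective weights. Every such function is realized by firmly nonexpansive mappings on an infinite-dimensional separable Hilbert space. For example, the synchronal algorithm can have order $1$ for all rational weights and order $1/2$ for all other weights, but not the reverse.

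## 1. Introduction

Let $H$ be a real Hilbert space and $0\le k<1$. A mapping $T:H\to H$ is a $k$-strict pseudo-contraction when $V=I-T$ satisfies
$$\langle Vx-Vy,x-y\rangle\ge\tfrac{1-k}{2}\|Vx-Vy\|^2\qquad\forall x,y\in H. \tag{1.1}$$
It is firmly nonexpansive when this holds with the constant $1$.

Consider $k$-strict pseudo-contractions $T_1,\dots,T_N$ whose fixed point sets $F(T_i)$ have a common point. Let $f$ be a contraction with coefficient $\ell\in(0,1)$, and let $G$ be $\eta$-strongly monotone and $L$-Lipschitzian. For $0<\mu<2\eta/L^2$ and $0<\gamma\ell<\mu(\eta-\mu L^2/2)$, exactly one common fixed point $x^*$ satisfies
$$\langle(\gamma f-\mu G)x^*,x-x^*\rangle\le0\qquad\forall x\in\bigcap_{i=1}^NF(T_i).$$

Building on Yamada [1], Marino and Xu [2] and Tian [3], Tian and Di [4] approximated $x^*$ by
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)A_nx_n,\qquad n\ge1. \tag{1.2}$$
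Their synchronal and cyclic algorithms use, respectively,
$$A_n=\beta I+(1-\beta)\sum_{i=1}^N\lambda_iT_i,\qquad\qquad A_n=\beta_iI+(1-\beta_i)T_i,\quad i\equiv n\pmod N .$$
Here $\lambda$ lies in the simplex $\Delta=\{\lambda:\lambda_i>0,\ \sum\lambda_i=1\}$. For $\alpha_n=1/(n+1)$ and relaxations in $(k,1)$, both algorithms converge strongly to $x^*$. No rate is given in [4].

Rates for related methods are known under regularity assumptions. Borwein, Li and Tam [5] treated averaged iterations under Hölder regularity. More recently, Barros, Behling, Guigues and Santos [6] showed that in $\mathbb R^d$ a Hölder error bound with exponent $r$ gives the error $O(\alpha_n^{r/(4-2r)})$ for Halpern iterations with cyclic or simultaneous projections. Such bounds hold for many algorithms at once, and do not tell how their actual speeds differ on one problem. Reich and Zalas [7] made a comparison of that kind for the alternating and simultaneous projection methods with two subspaces.

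In this paper we ask: *on a fixed problem, in what ways can the order of convergence depend on the algorithm and its parameters?*

Fix $N\ge2$, $k\in[0,1)$, the synchronal relaxation $\beta\in(k,1)$, and $\alpha_n=1/(n+1)$. The algorithms form the topological disjoint union
$$\Theta=\Delta\sqcup(k,1)^N .$$
Put $h_i=(1-\beta)\lambda_i$ for a synchronal algorithm and $h_i=1-\beta_i$ for a cyclic one. The *effective weights* of $\theta\in\Theta$ are $w(\theta)=(h_1,\dots,h_N)/\sum h_i\in\Delta$.

A *problem* consists of $H,T_i,f,G,\gamma,\mu$ as above, with
$$\sigma:=\mu\eta-\gamma\ell>\tfrac12,$$
and an initial point $x_1$. Its *order function* is
$$\rho(\theta)=\sup\{r\in[0,1]:\ \|x_n(\theta)-x^*\|=O(n^{-r})\}.$$
The restriction $r\le1$ loses nothing if $(\gamma f-\mu G)x^*\ne0$, since $n(x_{n+1}-A_nx_n)$ converges to this vector.

We will show that $\rho:\Theta\to[0,1]$ is the order function of some problem if and only if the following conditions hold:

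**(C1)** $\{\theta:\rho(\theta)>r\}$ is an $F_\sigma$ set for every $r\ge0$;

**(C2)** $\rho(\theta')\ge\dfrac{\rho(\theta)}{4-2\rho(\theta)}$ for all $\theta,\theta'$;

**(C3)** $\rho(\theta')\ge\rho(\theta)/2$ whenever $w(\theta')=w(\theta)$.

Necessity is Theorem 3.1. It assumes no error bound. Sufficiency, Theorem 5.1, is the main result: one family of $N$ mappings realizes prescribed orders for the whole continuum of algorithms. We know of no earlier characterization of this kind.

We use the following notation.

1. $V_i=I-T_i$ and $A_n=I-\sum_ih_{n,i}V_i$, where $h_{n,i}=h_i$ if step $n$ uses $T_i$, and $h_{n,i}=0$ otherwise.
2. $p=1$ for a synchronal algorithm and $p=N$ for a cyclic one. The $j$th *sweep* consists of the steps $(j-1)p<n\le jp$.
3. $c$ and $C$ are positive constants which may change from line to line.

## 2. Preliminaries

We collect five lemmas.

**Lemma 2.1** (see [4], Lemma 2.4 and Step 1 in the proofs of Theorems 3.1 and 4.1). *The operator $\mu G-\gamma f$ is $\sigma$-strongly monotone, and the sequence (1.2) is bounded for every $\theta\in\Theta$.*

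**Lemma 2.2.** *Let $0<r\le1$.*

*(a) If real numbers satisfy $s_{j+1}\le(1-A/j)s_j+Cj^{-1-r}$ for large $j$, where $A>r$, then $s_j\le C'j^{-r}$.*

*(b) If $0\le s_{n+1}\le(1-c)s_n+Cn^{-r}+d$, where $0<c<1$ and $d\ge0$, then $s_n\le C'n^{-r}+d/c$, with $C'$ depending only on $c,C,s_1$.*

*Proof.* Part (a) is Chung's lemma [8] and follows by induction from $(j+1)^{-r}\ge(1-r/j)j^{-r}$. For (b), iterate the inequality and split the resulting sum at $n/2$. □

In the next lemma and in Section 3 we translate so that $x^*=0$, and put $g=(\gamma f-\mu G)(0)$. For $x\in H$ and $v=(v_1,\dots,v_N)\in H^N$, let
$$D(x;v)=\sum_{i=1}^N\big(\langle V_iv_i,v_i\rangle+\|v_i-x\|^2\big).$$
By (1.1), all terms are nonnegative and $\|V_iv_i\|^2\le CD(x;v)$.

**Lemma 2.3.** *Fix $\theta$. Let $u_j$ be the first iterate of sweep $j$, let $z_{j,i}$ be the point at which this sweep evaluates $V_i$, and put $D_j=D(u_j;z_{j,1},\dots,z_{j,N})$. All iterates of the sweep have norm at most $\|u_j\|+C/j$, and*
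$$u_{j+1}=u_j-\sum_ih_iV_iz_{j,i}+\frac gj+O\Big(\frac{\|u_j\|}j+\frac1{j^2}\Big), \tag{2.1}$$
$$\|u_{j+1}\|^2\le\Big(1-\frac{2\sigma}j\Big)\|u_j\|^2-cD_j+\frac2j\langle g,u_j\rangle+\frac C{j^2}. \tag{2.2}$$

*Proof.* Put $y_n=A_nx_n$, $d_n=\gamma f(x_n)-\mu Gy_n$ and $e_n=\sum_ih_{n,i}\langle V_ix_n,x_n\rangle$. Convexity and (1.1) give
$$\|x_n-y_n\|^2\le\frac{2\sum_ih_{n,i}}{1-k}\,e_n .$$
Since $\max_n\sum_ih_{n,i}<1-k$, it follows that $\|y_n\|^2\le\|x_n\|^2-ce_n$.

We have $x_{n+1}=y_n+\alpha_nd_n$ with $d_n$ bounded, which proves the norm bound. Hence $d_n=g+O(\|u_j\|+1/j)$. The $\alpha_n$ of the sweep add up to $1/j+O(j^{-2})$, and (2.1) follows.

Let $e$ be the sum of the $e_n$ over the sweep. All its points $x_n,y_n$ are within $C(\sqrt e+1/j)$ of $u_j$. Thus $D_j\le C(e+j^{-2})$, and Lemma 2.1 gives
$$\langle d_n,y_n\rangle\le\langle g,u_j\rangle-\sigma\|u_j\|^2+C(\sqrt e+1/j).$$
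Sum $\|x_{n+1}\|^2\le\|x_n\|^2-ce_n+2\alpha_n\langle d_n,y_n\rangle+Cj^{-2}$ over the sweep. Using $C\sqrt e/j\le ce/2+C'j^{-2}$, we obtain (2.2). □

The next lemma lets linear operators distinguish two sets of weights. We write $S_\lambda=\sum\lambda_iS_i$.

**Lemma 2.4.** *Let $\emptyset\ne J\subset W\subset\Delta$, with $J$ compact and $W$ open in $\Delta$. There are a separable Hilbert space $X$, a unit vector $g\in X$, skew-adjoint operators $S_1,\dots,S_N$ of norm at most $1$, and a constant $C$ such that:*

*(a) for $\lambda\in\Delta\setminus W$, there is $e$ with $S_\lambda e=g$ and $\|e\|\le C$;*

*(b) for $\lambda\in J$, there is $v$ with $S_\lambda v=0$, $\langle g,v\rangle=1$ and $\|v\|\le C$.*

*Proof.* Let $Y$ be the Sobolev space $H^N((-1,2)^N)$, with variable $\omega$. Point evaluations on $Y$ are uniformly bounded. Define $R_i:Y^N\to Y$ by
$$R_i\psi=\sum_l(\omega_l-\delta_{il})\psi_l,$$
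so that $R_\lambda\psi:=\sum_i\lambda_iR_i\psi=\sum_l(\omega_l-\lambda_l)\psi_l$. On $X=Y\oplus Y^N$ put $S_i(\phi,\psi)=(R_i\psi,-R_i^*\phi)$.

Take a smooth function $\chi$ which equals $1$ on $J$ and whose compact support has positive distance from $\Delta\setminus W$. Put $g=(\chi,0)$. For (a), take $e=(0,\psi)$ with
$$\psi_l(\omega)=\chi(\omega)\frac{\omega_l-\lambda_l}{|\omega-\lambda|^2}.$$
For (b), take $v=(\phi,0)$, where $\phi$ represents evaluation at $\lambda$. Every function in the range of $R_\lambda$ vanishes at $\lambda$, so $R_\lambda^*\phi=0$, while $\langle g,v\rangle=\chi(\lambda)=1$. Rescaling gives the normalizations. □

**Lemma 2.5.** *For every open subset $\Omega$ of $\Theta$ or $\Delta$, there are countably many pairs $K_l\subset O_l\subset\Omega$, with $K_l$ compact and $O_l$ open, such that the $K_l$ cover $\Omega$ and each point belongs to only finitely many $O_l$.*

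*Proof.* Exhaust $\Omega$ by compact sets $L_l\subset\operatorname{int}L_{l+1}$, with $L_{-1}=L_0=\emptyset$. Take $K_l=L_l\setminus\operatorname{int}L_{l-1}$ and $O_l=(\operatorname{int}L_{l+1})\setminus L_{l-2}$. □

## 3. Necessary conditions

The proof below extracts an inequality from a known rate, in the spirit of converse results in regularization theory [9]. This inequality then takes the place of the error bound assumed in [6].

**Theorem 3.1.** *The order function of every problem satisfies (C1)–(C3).*

*Proof.* **Step 1.** *Condition (C1).*

Each $x_n$ depends continuously on $\theta$. The set $\{\rho>r\}$ is the union, over rational $r'\in(r,1]$ and integers $C$, of the closed sets $\{\theta:\|x_n(\theta)\|\le Cn^{-r'}\ \forall n\}$.

For the other conditions, suppose that $\|x_n(\theta)\|=O(n^{-r})$, where $0<r\le1$. Put $\lambda=w(\theta)$.

**Step 2.** *There is a curve $\zeta:(0,1]\to H$, with $\|\zeta(t)\|\le Ct^r$ and Lipschitz constant at most $Ct^{r-1}$ on $[t/2,t]$, such that*
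$$t\langle g,x\rangle+\Big\langle\sum_i\lambda_iV_iv_i,\zeta(t)\Big\rangle\le C\big(t^{1+r}+D(x;v)\big) \tag{3.1}$$
*for all $t\in(0,1]$, all $v\in H^N$, and all $x$ in a given bounded set.*

Sum (2.2) and (2.1) for $\theta$ over $m\le j<2m$. With $l_m=\sum_j1/j\in[1/2,1]$, we get
$$\sum_jD_j\le Cm^{-r},\qquad l_mg=\sum_j\sum_ih_iV_iz_{j,i}+O(m^{-r}).$$
For $z=z_{j,i}$, monotonicity of $V_i$ gives
$$\begin{aligned}\langle V_iz,x\rangle+\langle V_iv_i,u_j\rangle&\le\langle V_iz,z\rangle+\langle V_iv_i,v_i\rangle+\|V_iz\|\|x-v_i\|+\|V_iv_i\|\|u_j-z\|\\&\le C\big(D_j+D(x;v)\big).\end{aligned}$$
Multiplying by $h_i$ and summing, we find
$$l_m\langle g,x\rangle+\Big\langle\sum_ih_iV_iv_i,\sum_ju_j\Big\rangle\le C\big(m^{-r}+mD(x;v)\big).$$
Division by $ml_m$ gives (3.1) at $t=1/m$, with $\zeta(1/m)=(\sum_ih_i)(\sum_ju_j)/(ml_m)$. Use these values for $m=1,2,4,\dots$ and interpolate linearly. The left side of (3.1) is linear in $(t,\zeta)$, so all the assertions follow.

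From now on $u_j,z_{j,i},D_j,h_i$ refer to a second algorithm $\theta'$. We apply (3.1) with $x=u_j$ and $v_i=z_{j,i}$.

**Step 3.** *Condition (C2).*

The second term in (3.1) has absolute value at most $Ct^r\sqrt{D_j}\le C(t^{1+r}+t^{r-1}D_j)$. Hence
$$\langle g,u_j\rangle\le C(t^r+t^{r-2}D_j).$$
For large $j$ take $t=(\Lambda/j)^{1/(2-r)}$. The resulting term $2CD_j/\Lambda$ in (2.2) is absorbed by $-cD_j$ if $\Lambda$ is a large constant. Therefore
$$\|u_{j+1}\|^2\le(1-2\sigma/j)\|u_j\|^2+Cj^{-1-r/(2-r)}.$$
Since $2\sigma>1$, Lemmas 2.2(a) and 2.3 give $\|x_n(\theta')\|=O(n^{-r/(4-2r)})$.

**Step 4.** *Condition (C3).*

Suppose that $w(\theta')=\lambda$, and put $h=\sum h_i$. By (2.1),
$$\sum_i\lambda_iV_iz_{j,i}=\frac{u_j-u_{j+1}}h+O(1/j).$$
Take $t=\Lambda/j$ and $\zeta_j=2\zeta(\Lambda/j)/(\Lambda h)$. Then (3.1) gives
$$\frac2j\langle g,u_j\rangle\le\langle u_{j+1}-u_j,\zeta_j\rangle+\frac{2C}\Lambda D_j+C_\Lambda j^{-1-r}.$$
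Fix $\Lambda$ large as before. We have $\|\zeta_j\|=O(j^{-r})$ and $\|\zeta_{j+1}-\zeta_j\|=O(j^{-1-r})$. By (2.2), the numbers $s_j=\|u_j\|^2-\langle u_j,\zeta_j\rangle$ therefore satisfy
$$s_{j+1}\le(1-2\sigma/j)s_j+Cj^{-1-r}.$$
Lemma 2.2(a) gives $s_j\le Cj^{-r}$. Hence $\|u_j\|^2=O(j^{-r})$ and $\|x_n(\theta')\|=O(n^{-r/2})$.

Letting $r\uparrow\rho(\theta)$ proves (C2) and (C3), which are trivial when $\rho(\theta)=0$. □

## 4. Slowing down selected algorithms

Call a problem *anchored* if $H$ is separable, each $T_i$ is firmly nonexpansive with $F(T_i)=\{0\}$, $G=I$, $\gamma=\mu=1$, and $f\equiv x_1$. The standing assumptions hold with $\ell=1/4$. We have $x^*=0$, and (1.2) is Halpern's iteration [10]
$$(n+1)x_{n+1}=x_1+nA_nx_n .$$
For $0<q\le1$, put
$$q'=\min\{2q,1\},\qquad q''=\frac{2q'}{1+q'}=\min\Big\{\frac{4q}{1+2q},1\Big\}.$$

**Theorem 4.1.** *Let $0<q\le1$. Let $\emptyset\neq K\subset Q$ be compact subsets of $\Theta$, and let $O\subset\Theta$ and $W\subset\Delta$ be open, with $K\subset O\subset w^{-1}(W)$. There is $C\ge1$ such that, for arbitrarily large integers $n_0$, some anchored problem has iterates $\xi_n(\theta)$ with $\|\xi_1\|=\sqrt2$ and the following properties.*

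*(a) For $\theta\in Q$ and all $n$, $\|\xi_n(\theta)\|\le Cn^{-q}$. Here $q$ can be replaced by $q'$ if $\theta\notin O$, and by $q''$ if $w(\theta)\notin W$.*

*(b) For $\theta\in K$, $\|\xi_{n_0}(\theta)\|\ge C^{-1}n_0^{-q}$.*

*(c) For every $\theta\in\Theta$, $\sup_nn\|\xi_n(\theta)\|<\infty$.*

*Proof.* The state will have four components. The component $x$ is slow for the weights in $w(K)$, $\varphi$ identifies the algorithm, $z$ measures time, and $y$ is displaced only for algorithms near $K$.

Take $X,g,S_i$ from Lemma 2.4 with $J=w(K)$. For small $E>0$, put
$$\kappa=\kappa_0E^{(1/q'-1)/2},\qquad a=\kappa^2E,\qquad\varepsilon=\varepsilon_0E^{q/q'},$$
where $\kappa_0,\varepsilon_0\in(0,1)$ are small constants chosen below. Note that $\kappa\le\kappa_0$ and $\varepsilon^2\le\varepsilon_0^2E$. Write
$$b_i=h_i/64,\qquad b=\sum_ib_i,\qquad b_{n,i}=h_{n,i}/64,\qquad\bar b_n=\sum_ib_{n,i}.$$
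In Steps 1–6, the constants $c,C$ are independent of $\kappa$, $E$, $\varepsilon$ and $\theta\in Q$. In Steps 3–7 we take $\theta\in Q$.

**Step 1.** *A vector which identifies the algorithm.*

For $\tau\in\{1/2,1\}$ and $1\le l\le N$, the recursion
$$\pi_{n+1}^{\tau,l}=(1-\tau\bar b_n)\pi_n^{\tau,l}+\tau b_{n,l}$$
has a unique $p$-periodic solution, with values in $[0,1]$. Let $\pi(\theta)=\pi_1\in\mathbb R^{2N}$. This is the value of $\pi_n$ at every step which uses $T_1$.

In the synchronal case $\pi^{\tau,l}=\lambda_l$. In the cyclic case
$$\pi^{\tau,l}=\frac{\tau b_l\prod_{j>l}(1-\tau b_j)}{1-\prod_j(1-\tau b_j)},\qquad\frac{\pi^{\tau,l-1}}{\pi^{\tau,l}}=\frac{b_{l-1}}{b_l}-\tau b_{l-1}\quad(l\ge2).$$
The two values of $\tau$ distinguish the two cases and determine all parameters. Thus $\pi$ is continuous and injective on $\Theta$. Choose $\delta\in(0,1]$ such that $|\pi(\theta)-\pi(\theta')|\ge\delta$ for $\theta\in Q\setminus O$ and $\theta'\in K$.

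**Step 2.** *The mappings.*

For $\xi=(x,\varphi,z,y)\in X\oplus\mathbb R^{2N}\oplus\mathbb R\oplus\mathbb R$, put $s=\langle g,x\rangle$ and
$$\Phi(\xi)=\min\Big\{1,\ \frac1E\Big(\delta s-\min_{\theta'\in K}\Big|\frac\varphi\kappa-s\pi(\theta')\Big|-\frac{|z|}{\sqrt\kappa}-\sqrt\kappa\,E\Big)_+\Big\}.$$
Let $\Pi$ be the projection of $X$ onto the ball $\|x\|\le E$, and let $M_i=\kappa S_i+\kappa^2I$. Define
$$U_i\xi=\Big(M_ix+x-\Pi x,\ \ \big(\tau(\varphi^{\tau,l}-\kappa\delta_{il}s)\big)_{\tau,l},\ \ z,\ \ a\big(y-\delta_{i1}\varepsilon\Phi(\xi)\big)\Big).$$
Set $T_i=I-U_i/64$ and $\xi_1=(g,0,1,0)$.

Let a hat denote the difference of values at two points. Put $\Gamma=\kappa^2\|\hat x\|^2+|\hat\varphi|^2+\hat z^2$, and let $\hat d$ be the difference of the values of $x-\Pi x$. We have $|\hat\Phi|\le C\sqrt\Gamma/(\kappa E)$, so we can fix $\varepsilon_0$ such that $a\varepsilon^2\hat\Phi^2\le\Gamma/4$. Since $I-\Pi$ is firmly nonexpansive,
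$$\begin{aligned}\langle\hat U_i,\hat\xi\rangle&\ge\kappa^2\|\hat x\|^2+\|\hat d\|^2+\sum_\tau\frac\tau2\big(|\hat\varphi^\tau|^2-\kappa^2\hat s^2\big)+\hat z^2+\frac a2\big(\hat y^2-\varepsilon^2\hat\Phi^2\big)\\&\ge\frac\Gamma8+\|\hat d\|^2+\frac a2\hat y^2 .\end{aligned}$$
Using $\|M_i\hat x\|^2\le2\kappa^2\|\hat x\|^2$, we also get
$$\|\hat U_i\|^2\le7\Gamma+2\|\hat d\|^2+2a\hat y^2\le64\langle\hat U_i,\hat\xi\rangle .$$
Hence $T_i$ is firmly nonexpansive. Moreover, $U_i$ is strongly monotone and $U_i0=0$, so the problem is anchored. For every $\theta\in\Theta$,
$$\|A_n\xi\|^2\le\|\xi\|^2-\sum_ih_{n,i}\langle V_i\xi,\xi\rangle\le\vartheta^2\|\xi\|^2$$
with some $\vartheta<1$ independent of $n$. This proves (c).

**Step 3.** *Upper bounds for the first component.*

This component evolves on its own:
$$(n+1)x_{n+1}=g+nB_nx_n,\qquad B_n=(1-\bar b_n)\Big(I-\frac{\bar b_n}{1-\bar b_n}\bar M_n\Big)+\bar b_n\Pi,$$
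where $\bar M_n=\sum_ib_{n,i}M_i/\bar b_n$. Skew-adjointness gives $\|I-t\bar M_n\|^2\le1-t\kappa^2$ for $0\le t\le1/2$. So $B_n$ has Lipschitz constant at most $1-c\kappa^2$, and $\|B_nx\|\le(1-\bar b_n)\|x\|+\bar b_nE$. Lemma 2.2(b), applied to $(\|x_n\|-E)_+$, yields
$$\|x_n\|\le E+C/n. \tag{4.1}$$

Let $Z_n$ be the unique $p$-periodic solution of
$$Z_{n+1}=g+(I-\bar b_n\bar M_n)Z_n. \tag{4.2}$$
Suppose that $R\ge1$ and $R\ge\max_n\|Z_n\|$, and put $m=\lceil R/E\rceil$. For $n\ge m$, the point $Z_n/n$ lies in the ball, so it obeys the same recursion as $x_n$. Hence, by (4.1),
$$\|nx_n-Z_n\|\le CR(1-c\kappa^2)^{n-m}\quad(n\ge m),\qquad\|x_n\|\le CR/n\quad(n\ge1). \tag{4.3}$$
Since (4.2) contracts by the factor $1-c\kappa^2$, we can always take $R=C_0\kappa^{-2}$ with a fixed $C_0\ge1$.

If $\lambda=w(\theta)\notin W$, we can take $R=C/\kappa$. To see this, start (4.2) at $Z^0=pe/(b\kappa)$, with $e$ from Lemma 2.4(a). Each step of the first sweep moves the point by $O(1)$. The whole sweep therefore moves it by
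$$pg-b(\kappa S_\lambda+\kappa^2I)Z^0+O(\kappa)=O(\kappa).$$
By contraction, the fixed point $Z_1$ of the sweep is within $C/\kappa$ of $Z^0$. This proves the claim.

**Step 4.** *Let $m=\lceil C_0/a\rceil$. If $\kappa_0$ and $E$ are small, then*
$$s_n:=\langle g,x_n\rangle\ge cE\qquad(\theta\in K,\ 2m\le n\le4m). \tag{4.4}$$

Put $\lambda=w(\theta)$ and $R_0=\max_n\|Z_n\|$. Since $\|Z_{n+1}-Z_n\|\le1+2\kappa R_0$, summing (4.2) over a period gives
$$pg=b(\kappa S_\lambda+\kappa^2I)Z_1+O(\kappa+\kappa^2R_0).$$
Take the inner product with $v$ from Lemma 2.4(b). We obtain $1\le C(\kappa+\kappa^2R_0)$, and so $R_0\ge c\kappa^{-2}$.

Next sum $\|Z_{n+1}-g\|^2\le(1-c\kappa^2)\|Z_n\|^2$ over a period. This gives
$$\max_n\langle g,Z_n\rangle\ge c\kappa^2R_0^2\ge c\kappa^{-2}.$$
The $Z_n$ differ from one another by $O(1/\kappa)$, so $\langle g,Z_n\rangle\ge c\kappa^{-2}$ for all $n$. For $n\ge2m$, the first bound in (4.3) is at most $C\kappa^{-2}\exp(-c/E)$. Thus (4.4) follows.

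**Step 5.** *Put $\Phi_n=\Phi(\xi_n)$. If $\kappa_0$ is small, then at the steps which use $T_1$,*
$$\Phi_n=0\quad(\theta\in Q\setminus O),\qquad\qquad\Phi_n\ge c\quad(\theta\in K,\ 2m\le n\le4m). \tag{4.5}$$

The third component satisfies $(n+1)z_{n+1}=1+(1-\bar b_n)nz_n$. Hence $1/n\le z_n\le C/n$.

The coordinates of $d_n=\varphi_n/\kappa-s_n\pi_n$ satisfy
$$d_{n+1}^{\tau,l}=(1-\alpha_n)(1-\tau\bar b_n)d_n^{\tau,l}+\pi_{n+1}^{\tau,l}\big((1-\alpha_n)s_n-s_{n+1}\big).$$
By (4.1), $\|B_nx_n-x_n\|\le C(1/n+\kappa E)$, so the last bracket is $O(1/n+\kappa E)$. Lemma 2.2(b) gives
$$|d_n|\le C(1/n+\kappa E).$$

Now let step $n$ use $T_1$, so that $\pi_n=\pi(\theta)$. If $\theta\in Q\setminus O$, the minimum over $K$ in the definition of $\Phi$ is at least $\delta|s_n|-|d_n|$. The expression whose positive part is taken is then at most
$$C\Big(\frac1n+\kappa E\Big)-\frac1{n\sqrt\kappa}-\sqrt\kappa\,E\le0 .$$
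If $\theta\in K$, that minimum is at most $|d_n|$. For $2m\le n\le4m$ we have $1/n\le\kappa^2E$, and by (4.4) the expression is at least $(c\delta-C\sqrt\kappa)E$. This proves (4.5).

**Step 6.** *The last component.*

We have $y_1=0$ and
$$(n+1)y_{n+1}=(1-a\bar b_n)\,ny_n+ab_{n,1}\varepsilon\,n\Phi_n. \tag{4.6}$$
By (4.5), $y_n=0$ for all $n$ if $\theta\in Q\setminus O$. For every $\theta\in Q$ we have $0\le\Phi_n\le1$, and $n\Phi_n\le n\|x_n\|/E\le C/a$ by (4.3). Induction in (4.6) gives
$$0\le y_n\le C\varepsilon\min\{1,(an)^{-1}\}\le C\varepsilon(an)^{-q}. \tag{4.7}$$

Let $\theta\in K$. For small $E$, at least $m/N$ steps in $[2m,4m)$ use $T_1$, and each adds at least $ca\varepsilon m$ in (4.6). Since $1\le am\le C$, the subsequent factors $1-a\bar b_n$ up to step $4m$ have product at least $c$. Therefore
$$y_{4m}\ge c\varepsilon. \tag{4.8}$$

**Step 7.** *Conclusion.*

Fix $\kappa_0$, and from now on let constants depend on $\kappa_0$ and $\varepsilon_0$. The choice of $\kappa$ gives
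$$\min\Big\{E,\frac1{\kappa^2n}\Big\}\le\frac{E^{1-q'}}{(\kappa^2n)^{q'}}\le Cn^{-q'},\qquad\min\Big\{E,\frac1{\kappa n}\Big\}\le\frac{E^{1-q''}}{(\kappa n)^{q''}}\le Cn^{-q''}.$$
By Step 3, $\|x_n\|\le Cn^{-q'}$, and $\|x_n\|\le Cn^{-q''}$ if $w(\theta)\notin W$. The same bounds hold for $\varphi_n$ by Lemma 2.2(b), because $|\varphi_{n+1}|\le(1-c)|\varphi_n|+\|x_n\|$. Also $z_n\le C/n$.

The ratio $\varepsilon/a^q$ does not depend on $E$. Hence (4.7), together with $y_n=0$ on $Q\setminus O$, proves (a). Inequality (4.8) proves (b) with $n_0=4m$, which tends to infinity as $E\to0$. □

## 5. Prescribed orders

We combine the problems of Section 4 by a gliding hump argument, of the kind used to prescribe divergence sets of series.

**Theorem 5.1.** *Every function $\rho:\Theta\to[0,1]$ satisfying (C1)–(C3) is the order function of an anchored problem.*

*Proof.* The space $\Theta$ is $\sigma$-compact. By (C1), each set $\{\rho>r\}$ with rational $r\in(0,1)$ is a countable union of compact sets. So there are compact sets $F_j$, possibly empty, and numbers $r_j\in(0,1)$ such that
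$$\rho>r_j\ \text{ on }F_j,\qquad\rho(\theta)=\sup\{r_j:\theta\in F_j\},$$
where $\sup\emptyset=0$.

**Step 1.** *There are compact sets $K_m$, open sets $O_m\supset K_m$ and numbers $q_m\in(0,1]$, for $m\ge1$, such that:*

*(i) for each $\theta$ and $\epsilon>0$, infinitely many $m$ satisfy $\theta\in K_m$ and $\rho(\theta)\le q_m\le\rho(\theta)+\epsilon$;*

*(ii) if $\theta\in F_j$, only finitely many $m$ satisfy $\theta\in O_m$ and $q_m\le r_j$;*

*(iii) $q_m''\ge\sup\rho$ for every $m$.*

For each integer $d\ge1$, consider those $q\in\{1/d,2/d,\dots,1\}$ for which $\{\rho\le q\}$ is nonempty. They satisfy $q''\ge\sup\rho$ by (C2). The open set
$$\Omega_{d,q}=\Theta\setminus\bigcup\{F_j:\ j\le d,\ r_j\ge q\}$$
contains $\{\rho\le q\}$. Apply Lemma 2.5 to each $\Omega_{d,q}$, and list all resulting triples $(K,O,q)$ in one sequence, keeping repetitions.

Every large $d$ supplies an index for (i). An index in (ii) must come from some $d<j$. There are finitely many such pairs $(d,q)$, and each supplies finitely many indices.

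**Step 2.** *Subdivision according to the weights.*

For each $m$, apply Lemma 2.5 to the open set
$$W_m=\Delta\setminus\bigcup\{w(F_j):\ j\le m,\ r_j\ge2q_m\}.$$
We obtain compact sets $J_{m,l}$ and open sets $W_{m,l}\supset J_{m,l}$. Consider the data
$$K=K_m\cap w^{-1}(J_{m,l}),\qquad O=O_m\cap w^{-1}(W_{m,l}),\qquad W=W_{m,l},\qquad q=q_m .$$
Discard the pairs $(m,l)$ with $K=\emptyset$. Number the others by $\nu=1,2,\dots$, and write $K^\nu$ and $q^\nu$ for their $K$ and $q$.

If $\rho(\theta)\le q_m$, then $w(\theta)\in W_m$. Otherwise some $\theta'$ with the same weights would have $\rho(\theta')>2q_m\ge2\rho(\theta)$, contrary to (C3). Thus (i) shows that, for every $\theta$ and $\epsilon>0$,
$$\theta\in K^\nu\ \text{ and }\ q^\nu\le\rho(\theta)+\epsilon\quad\text{for infinitely many }\nu. \tag{5.1}$$

**Step 3.** *The problem.*

Choose increasing compact sets $Q_\nu\supset K^\nu$ with union $\Theta$. Apply Theorem 4.1 to the $\nu$th data and $Q_\nu$, and let $C_\nu$ be its constant. Put $t_\nu=2^{-\nu}/C_\nu$. Since $C_\nu$ is independent of $n_0$, we may take $n_0=n_\nu\ge\nu$ so large that $t_\nu/C_\nu\ge n_\nu^{-1/\nu}$.

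Let $T_i^\nu$ and $\xi_n^\nu$ be the resulting mappings and iterates. On the orthogonal sum of their spaces, define
$$T_i=\bigoplus_\nu t_\nu T_i^\nu(\,\cdot\,/t_\nu),\qquad x_1=(t_\nu\xi_1^\nu)_\nu .$$
Each summand is firmly nonexpansive with fixed point set $\{0\}$, so this is an anchored problem. Its iterates are $x_n(\theta)=(t_\nu\xi_n^\nu(\theta))_\nu$. Denote its order function by $\tilde\rho$.

**Step 4.** $\tilde\rho\le\rho$.

For $\theta\in K^\nu$, Theorem 4.1(b) gives $\|x_{n_\nu}(\theta)\|\ge n_\nu^{-q^\nu-1/\nu}$. Now apply (5.1).

**Step 5.** $\tilde\rho\ge\rho$.

Let $\theta\in F_j$. Call $m$ exceptional if $m<j$, or if $\theta\in O_m$ and $q_m\le r_j$. By (ii), there are finitely many exceptional $m$.

Set aside the summands $(m,l)$ with $m$ exceptional and $w(\theta)\in W_{m,l}$, and those with $\theta\notin Q_\nu$. They are finite in number, so they contribute $O(1/n)$ by Theorem 4.1(c).

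For every other summand, Theorem 4.1(a) applies with an exponent at least $r_j$. Indeed, if $w(\theta)\notin W_{m,l}$, the exponent is $q_m''\ge r_j$ by (iii). Otherwise $m$ is not exceptional and $w(\theta)\in W_m$. As $m\ge j$, the definition of $W_m$ forces $2q_m>r_j$. If $\theta\notin O_m$, the exponent is therefore $q_m'\ge r_j$. If $\theta\in O_m$, it is $q_m>r_j$.

These summands contribute at most $\sum_\nu2^{-\nu}n^{-r_j}$. Hence $\tilde\rho(\theta)\ge r_j$, and taking the supremum over $j$ completes the proof. □

Taking $\rho=\rho_0\circ w$ in Theorem 5.1, and using Theorem 3.1, we get:

**Corollary 1.** *A function $\rho_0:\Delta\to[0,1]$ gives the orders of the synchronal algorithm on some problem if and only if it satisfies (C1) and (C2) on $\Delta$. In particular, the order can be $1$ on a set $S\subset\Delta$ and $1/2$ off $S$ if and only if $S$ is an $F_\sigma$ set.*

The rational points of $\Delta$ form an $F_\sigma$ set. By Baire's theorem, their complement does not.

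Since $w$ maps each of the two parts of $\Theta$ onto $\Delta$, the two theorems also give:

**Corollary 2.** *On every problem, the supremum of the synchronal orders and the supremum of the cyclic orders are within a factor $2$ of each other. For each $r\in(0,1]$, there is a problem on which all synchronal algorithms have order $r$ and all cyclic algorithms have order $r/2$, and another with the roles exchanged.*

Finally, taking the smallest function allowed by (C2) and (C3) with a given value at one point, we get:

**Corollary 3.** *For every $\theta_0\in\Theta$ and $r\in(0,1]$, there is a problem on which $\theta_0$ has order $r$, every other algorithm with the same effective weights has order $r/2$, and all remaining algorithms have order $r/(4-2r)$.*

## References

1. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 473–504.
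2. G. Marino, H.-K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 318 (2006), 43–52.
3. M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.* 73 (2010), 689–694.
4. M. Tian, L. Di, Synchronal algorithm and cyclic algorithm for fixed point problems and variational inequality problems in Hilbert spaces, *Fixed Point Theory Appl.* 2011, Article 21.
5. J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.
6. P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
7. S. Reich, R. Zalas, Comparing the methods of alternating and simultaneous projections for two subspaces, arXiv:2306.12219.
8. K. L. Chung, On a stochastic approximation method, *Ann. Math. Statist.* 25 (1954), 463–483.
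9. J. Flemming, A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations, arXiv:1712.01499.
10. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.
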